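\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\prob}{\mathrm{pr}}
\newcommand{\vspan}{\mathrm{span}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\begin{document}

\title{On the losses for which centres of mass always exist on Hilbert spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution on an infinite-dimensional sphere need not have a centre of mass. It is known to have one, for every continuous loss, if its support lies in a proper closed subspace. We determine all continuous losses for which this assumption can be dropped. They are described by a monotonicity condition and a one-dimensional inequality of L\'evy type, and they are also exactly the losses for which every sample has a centre of mass in its own linear span. All concave losses qualify. In particular, every distribution on the Hilbert sphere has a geometric median, and $L^p$ centres of mass always exist if and only if $p\le 1$. We deduce that sample medians are strongly consistent with no assumption on the distribution.
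\end{abstract}

\section{Introduction}

\subsection{Centres of mass}

Directions, shapes and square roots of densities are data that cannot be averaged linearly. Following \citet{Frechet1948}, their location is usually defined by minimising an expected loss.

\begin{definition}
Let $\nu$ be a Borel probability measure on a bounded metric space $(M,d)$, and let $\phi$ be a continuous real function, called the loss. A $\phi$-centre of mass of $\nu$ is a minimiser over $M$ of
\[
 F_\nu(m)=\int_M\phi\{d(m,x)\}\ud\nu(x).
\]
A sample $\phi$-centre of mass is a $\phi$-centre of mass of the empirical measure.
\end{definition}

The loss $\phi(\theta)=\theta^p$, $0<p<\infty$, gives the $L^p$ centres of mass, which are the Fr\'echet means when $p=2$ and the geometric medians when $p=1$. Other losses are used for robustness, such as that of the Huber mean \citep{LeeJung2025}. This paper asks for which losses the definition is never empty when $M$ is a sphere.

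\subsection{Finite-dimensional spheres}

The unit sphere $\mathbb S^k\subset\Real^{k+1}$ is compact, so there the questions concern the uniqueness and position of the minimisers. \citet{Afsari2011} treats both for distributions supported in a small ball. For sample medians on $\mathbb S^2$, \citet{Aly1979} restricted the search to the spherical convex hull of the data when these do not lie on a great circle arc, and \citet{Drezner1981} showed that data on such an arc have a median on it. Fr\'echet means can leave the great subsphere containing the data: those of two antipodal points are orthogonal to both. We shall see that this finite-dimensional difference between losses decides existence in infinite dimensions.

\subsection{Infinite-dimensional spheres}

Let $\Sp$ be the unit sphere of a real, separable, infinite-dimensional Hilbert space $\Hi$, with distance $d(s,x)=\arccos\inner{s,x}$. The available existence theorems restrict the support of $\nu$. \citet{Yokota2017} covers $L^p$ centres of mass, $p\ge2$, for supports in a cap of radius less than $\pi/2$; the recent quantitative theories of \citet{Boukhateb2026} and \citet{Schotz2026} work on the same caps. \citet{Dai2022} covers Fr\'echet means for supports of diameter at most $\pi/2$.

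The closest work is \citet{Tavakoli2026}. Write $U$ for the closed linear span of the support of $\nu$. Theorem~1 of that paper gives a $\phi$-centre of mass for every continuous $\phi$, provided that $U\ne\Hi$. Its Proposition~1 shows that the proviso cannot be removed for $L^p$ centres with $p>1$, and its Theorem~2 finds a sample centre in the span of the data and one further direction. The case $U=\Hi$, which includes every distribution with full support, is not settled there for the median.

We give a necessary and sufficient condition on a continuous loss for existence to hold with no assumption on $\nu$. The same condition determines when the further direction is unnecessary for samples. We then describe the set of centres for concave losses and prove strong consistency. The proofs are collected in the appendix.

\section{Main results}

Fix a continuous $\phi:[0,\pi]\to\Real$ and put $g(y)=\phi(\arccos y)$ for $y\in[-1,1]$. As in \citet{Tavakoli2026}, and in the spirit of \citet{Dai2022}, we extend the objective to the closed unit ball $B$ of $\Hi$ by
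\[
 F_\nu(v)=\int_\Sp g(\inner{v,x})\ud\nu(x),\qquad v\in B.
\]
In the weak topology $B$ is compact and metrisable, $\Sp$ is dense in $B$, and $F_\nu$ is continuous by dominated convergence. Also $F_\nu(v)$ depends only on the projection of $v$ onto $U$. Hence
\begin{equation}\label{eq:relax}
 \inf_\Sp F_\nu=\min_BF_\nu=\min_{B\cap U}F_\nu,
\end{equation}
and the centres of mass are the minimisers over $B$ that have norm one. If $U=\Hi$ and $g(y)=y^2$, the only minimiser is $0$. So the assumption $U\ne\Hi$ cannot be weakened for all losses at once, and one has to distinguish between losses.

For $b\in[-1,1)$ define
\[
 D_bg(y)=\frac{g(by)-g(y)-(b-1)yg'(y)}{(b-1)^2},\qquad\text{and let}\qquad D_1g(y)=\tfrac12y^2g''(y).
\]
Given $\beta\ge0$, $\gamma\in\Real$ and a finite non-negative measure $\lambda$ on $[-1,1]$, set
\begin{equation}\label{eq:L}
 Lg=\beta(1-y^2)g''+\gamma yg'+\int_{[-1,1]}D_bg\ud\lambda(b).
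\end{equation}
No smoothness is required: $Lg$ is a distribution on $(-1,1)$. Indeed, for $\psi\in C_c^\infty(-1,1)$ the function $H_\psi(b)=\int\psi(y)g(by)\ud y$ is continuous, and a change of variables shows that it is smooth near $b=1$. The value of $D_bg$ at $\psi$ is
\begin{equation}\label{eq:test}
 \{H_\psi(b)-H_\psi(1)-(b-1)H_\psi'(1)\}/(b-1)^2,
\end{equation}
read as $H_\psi''(1)/2$ at $b=1$, and this is continuous in $b$.

\begin{theorem}\label{thm:main}
For a continuous $\phi:[0,\pi]\to\Real$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every probability measure on $\Sp$ has a $\phi$-centre of mass.
\item[(ii)] Every probability measure on $\Sp$ has a $\phi$-centre of mass in the closed linear span of its support.
\item[(iii)] Every sample $x_1,\ldots,x_n\in\Sp$ has a sample $\phi$-centre of mass in $\vspan(x_1,\ldots,x_n)$.
\item[(iv)] Both of the following hold:
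 \begin{enumerate}
 \item[(a)] $y\mapsto g(y)+g(-y)$ is non-increasing on $[0,1]$;
 \item[(b)] $Lg\le0$ on $(-1,1)$ for some $(\beta,\gamma,\lambda)\ne(0,0,0)$.
 \end{enumerate}
\end{enumerate}
\end{theorem}

We call such losses \emph{universal}. The operators \eqref{eq:L} have the L\'evy form that \citet{Courrege1965} associated with maximum principles. Roughly, (b) makes $F_\nu$ superharmonic for a motion in the ball that combines diffusion, radial drift and jumps $v\mapsto bv$, so that its minimum is reached on the boundary. Condition (a) deals with the origin, where this motion can be trapped.

The criterion is easy to apply to the usual losses.

\begin{corollary}\label{cor:losses}
Let $\phi$ be continuous on $[0,\pi]$.
\begin{enumerate}
\item If $\phi$ is concave, it is universal.
\item If $\phi$ is convex, it is universal if and only if it is affine.
\item If $\phi$ is non-decreasing, and constant on $[\pi/2,\pi]$, it is universal.
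\item For $c>0$, the loss $\min(\theta,c)^2$ is universal if and only if $c\le\pi/2$.
\end{enumerate}
In particular, for $0<p<\infty$, every probability measure on $\Sp$ has an $L^p$ centre of mass if and only if $p\le1$.
\end{corollary}

Thus the median always exists, whereas the Huber mean can fail to exist however small its positive threshold.

\begin{remark}
Neither part of (iv) is redundant. The function $g(y)=y^2$ satisfies (b), with $Lg=-yg'$, but not (a). The function $g(y)=y^3-y$ satisfies (a), but (iii) fails for $n=1$. Jumps are also needed. The function $g(y)=-y-y\min(y_+,1/2)$ comes from an increasing loss and satisfies (a) and $D_0g\le0$, so this loss is universal. But $g''$ has a positive atom at $1/2$ and $yg'$ changes sign, so (b) fails whenever $\lambda([-1,1))=0$.
\end{remark}

For concave losses we can locate all the centres and control all minimising sequences.

\begin{theorem}\label{thm:concave}
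Let $\phi$ be continuous and concave, and let $\nu$ be any probability measure on $\Sp$. Unless $F_\nu$ is constant on $\Sp$, the $\phi$-centres of mass form a non-empty compact subset of $U\cap\Sp$, and every minimising sequence in $\Sp$ has a subsequence converging in norm to one of them.

If $\phi$ is strictly concave, $F_\nu$ is never constant. If $\phi(\theta)=\theta$, it is constant exactly when $\nu$ is invariant under $x\mapsto-x$.
\end{theorem}

Embedding $\mathbb S^k$ in $\Sp$ shows that, for a universal loss, any distribution on a great subsphere of $\mathbb S^k$ has a centre of mass on that subsphere. This is a version of the theorem of \citet{Drezner1981} in every dimension and codimension, and by (iii) it holds for no other continuous losses.

\section{Statistical Implications}

The algorithm of \citet{Tavakoli2026} computes a sample centre by optimising over a sphere whose dimension is the rank of the Gram matrix of the data. By Theorem~\ref{thm:main}, its auxiliary coordinate can be deleted for all samples precisely when the loss is universal. In that case a centre can be chosen as a linear combination of the observations, so for functional data it inherits their smoothness and any homogeneous linear constraints they satisfy. By Theorem~\ref{thm:concave}, every sample median is such a combination unless the empirical measure is antipodally symmetric.

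The compactness in Theorem~\ref{thm:concave} also gives a strong law. Consistency on $\Sp$ without a cap assumption is a question raised by \citet[Section~4]{Tavakoli2026}, who notes that the general theory of \citet{Jaffe2026} does not cover this space. The next result answers it for concave losses.

\begin{proposition}\label{prop:slln}
Let $\phi$ be continuous and concave, and let $X_1,X_2,\ldots$ be independent with an arbitrary common law $\nu$ on $\Sp$. Let $\mathcal C$ be the set of $\phi$-centres of mass of $\nu$, and $\mathcal C_n$ the set of sample $\phi$-centres of mass of $X_1,\ldots,X_n$. These sets are non-empty and, almost surely,
\[
 \sup_{s\in\mathcal C_n}\inf_{m\in\mathcal C}d(s,m)\longrightarrow0 .
\]
\end{proposition}

In particular, when the median is unique, every sequence of sample medians converges to it almost surely.

\section{Discussion}

Theorem~\ref{thm:main} classifies losses rather than distributions. For a loss that is not universal, it does not say which individual measures with $U=\Hi$ have a centre, although the proof turns any sample violating (iii) into a discrete measure that has none. We have not studied uniqueness or rates of convergence for medians on $\Sp$. It would also be interesting to know whether (i) and (iii) have equivalent counterparts on infinite-dimensional Grassmann and Stiefel manifolds.

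\appendix

\section*{Appendix: Proofs of the main results}

We use two standard facts. First, on a separable metric space, weak convergence of probability measures is uniform over any uniformly bounded equicontinuous class of functions \citep{Rao1962}. Thus
\begin{equation}\label{eq:uniform}
 \nu_n\to\nu\text{ weakly}\quad\Longrightarrow\quad\sup_B|F_{\nu_n}-F_\nu|\to0 .
\end{equation}
Second, for a continuous function $\Psi$ on a product of two compact metric spaces, the minimax theorem \citep{Sion1958} gives $\min_\omega\max_x\int\Psi(s,x)\ud\omega(s)=\max_\nu\min_s\int\Psi(s,x)\ud\nu(x)$, where $\omega$ and $\nu$ range over probability measures.

The proof of Theorem~\ref{thm:main} passes through a finite-dimensional minimum principle for $g$:
\begin{quote}
(MP) For every $k\ge1$ and every probability measure $\nu$ on $\mathbb S^{k-1}$, the minimum of $F_\nu$ over the closed unit ball of $\Real^k$ is attained at a unit vector.
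\end{quote}
Lemmas~\ref{lem:MP}--\ref{lem:b} prove that (iv) is necessary. Lemmas~\ref{lem:local} and~\ref{lem:jumps} are the main steps towards sufficiency.

\begin{lemma}\label{lem:MP}
Each of (i) and (iii) implies (MP).
\end{lemma}

\begin{proof}
Assume (iii) and embed $\Real^k$ in $\Hi$. By \eqref{eq:relax}, the conclusion of (MP) holds for empirical measures on $\mathbb S^{k-1}$. These are weakly dense, so \eqref{eq:uniform} gives (MP).

Now suppose that (MP) fails for $\nu$; we show that (i) fails. Subtract a constant from $g$ so that the minimum of $F_\nu$ is $0$. The set $K$ of minimisers is a compact subset of the open unit ball of $\Real^k$. Given a non-empty family $\mathcal J$ of linear isometries $\Real^k\to\Hi$, choose a sequence $(J_n)$ dense in it, and let $\nu'$ be the mixture of the images of $\nu$ under $J_n$ with weights $2^{-n}$. Writing $\dag$ for the adjoint, we have $F_{\nu'}(v)=\sum_n2^{-n}F_\nu(J_n^\dag v)\ge0$ on $B$, with equality if and only if
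\begin{equation}\label{eq:J}
 J^\dag v\in K\quad\text{for all }J\in\mathcal J .
\end{equation}
By \eqref{eq:relax}, it suffices to choose $\mathcal J$ so that \eqref{eq:J} has a solution in $B$ but none in $\Sp$.

If $0\in K$, take all isometries. Then $0$ is a solution. A unit vector $s$ is not, since $|J^\dag s|=1$ when the range of $J$ contains $s$.

If $0\notin K$, fix $e\in\Sp$ and $r$ with $\max_{q\in K}|q|<r<1$, and let $\mathcal J=\{J:J^\dag(re)\in K\}$. Then $re$ is a solution. Let $s\in\Sp$ and $\eta=\inner{s,e}$. Given $q\in K$ and a unit vector $f\perp e$, put $t=|q|/r\in(0,1)$. Take an isometry $J$ that sends $q/|q|$ to $te+(1-t^2)^{1/2}f$ and maps $q^\perp$ into $\{e,f,s\}^\perp$. Then $J^\dag(re)=q$, so $J\in\mathcal J$, and
\[
 |J^\dag s|=\bigl|\eta t+(1-t^2)^{1/2}\inner{s,f}\bigr|.
\]
Suppose that $s$ solves \eqref{eq:J}. Taking $q$ of least norm and $f\perp s$ gives $|\eta|\ge r$. Next take $q$ of greatest norm and $f$ with $\inner{s,f}=\mathrm{sign}(\eta)(1-\eta^2)^{1/2}$. Then
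\[
 |J^\dag s|=|\eta|t+(1-t^2)^{1/2}(1-\eta^2)^{1/2}>rt=|q|,
\]
a contradiction.
\end{proof}

In the next two proofs $e$ is a unit vector in $\Real^{d+1}$, $W$ is uniform on the unit sphere of $e^\perp$, and $\xi_d$ is one coordinate of $W$. Thus $E\xi_d^2=1/d$ and $E\xi_d^4\le3/d^2$. The density of $\xi_d$ is proportional to $(1-z^2)^{(d-3)/2}$, so that
\begin{equation}\label{eq:tail}
 \prob(|\xi_d|>z_3)=o\{\prob(z_1<\xi_d<z_2)\}\quad\text{as }d\to\infty,\qquad 0<z_1<z_2<z_3<1 .
\end{equation}

\begin{lemma}\label{lem:a}
(MP) implies (a).
\end{lemma}

\begin{proof}
Symmetrising $\nu$ shows that the even part of $g$ satisfies (MP), so we may assume that $g$ is even. If (a) fails, there is an $R\in(0,1)$ with $\min_{[0,R]}g<g(R)$. Normalise this minimum to $0$, and let $y_0\le y_1<R$ be the smallest and largest zeros of $g$ in $[0,R]$.

If $y_0=0$, let $\nu$ be the law of $W$ on the sphere of $e^\perp$. For every unit $s\in e^\perp$ we have $F_\nu(s)=Eg(\xi_d)$. This is positive for large $d$, by \eqref{eq:tail} with $z_1>y_1$ and $z_3=R$. Since $F_\nu(0)=0$, (MP) fails.

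If $y_0>0$, choose $r\in(y_1/R,1)$ and put $t_i=y_i/r<R$. Let $\nu$ be the equal mixture of the laws of $t_ie+(1-t_i^2)^{1/2}W$, $i=0,1$. Then $F_\nu(re)=0$, while for a unit vector $s$ with $\eta=|\inner{s,e}|$,
\[
 2F_\nu(s)=\sum_{i=0}^1Eg\{\eta t_i+(1-\eta^2)^{1/2}(1-t_i^2)^{1/2}\xi_d\}.
\]
Fix $0<z_1<z_2<z_3=R-t_1$. Both integrands are non-negative when $|\xi_d|\le z_3$. For $\eta$ in a fixed neighbourhood of $r$, the one with $i=1$ exceeds a positive constant when $z_1<\xi_d<z_2$. By \eqref{eq:tail}, the sum is positive on this neighbourhood for large $d$. Elsewhere it converges uniformly to $g(\eta t_0)+g(\eta t_1)$, which is continuous and is positive for $\eta\ne r$. So $F_\nu>0$ on $\mathbb S^d$ for large $d$, and (MP) fails again.
\end{proof}

\begin{lemma}\label{lem:b}
(MP) implies (b).
\end{lemma}

\begin{proof}
We obtain averaging inequalities from the minimax theorem and pass to the limit as in the classical derivation of the L\'evy--Khintchine formula. Extend $g$ to a bounded, uniformly continuous function on $\Real$.

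Let $d\ge2$ and $r=1-1/d$. Apply the minimax theorem to $\Psi(s,x)=g(\inner{s,x})-g(\inner{re,x})$. By (MP), there is a random $s\in\mathbb S^d$ such that $Eg(\inner{s,x})\le g(\inner{re,x})$ for all $x\in\mathbb S^d$. Average this over $x=(y/r)e+(1-y^2/r^2)^{1/2}W$. With $V=\inner{s,e}/r$ and $Z=(1-\inner{s,e}^2)^{1/2}\xi_d$, where $\xi_d$ is independent of $s$, we get
\begin{equation}\label{eq:average}
 Eg\{Vy+Z(1-y^2/r^2)^{1/2}\}\le g(y),\qquad|y|\le r .
\end{equation}
Note that $EZ^4\le3EZ^2/d$. Put $N_d=EZ^2+|E(V-1)|+E(V-1)^2$. This is positive, because $Z=0$ almost surely would force $|V|=1/r$. Along a subsequence,
\[
 EZ^2/N_d\to2\beta,\qquad E(V-1)/N_d\to\gamma,\qquad (b-1)^2\,\prob(V\in\mathrm db)/N_d\to\lambda,
\]
the last limit being weak on $[-2,2]$. As $|V|\le1/r$, the measure $\lambda$ lives on $[-1,1]$. Moreover $2\beta+|\gamma|+\lambda([-1,1])=1$.

Fix $0\le\psi\in C_c^\infty(-1,1)$ and, for $r$ near $1$, let
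\[
 \Gamma(r,b,z)=\int\psi(y)\,g\{by+z(1-y^2/r^2)^{1/2}\}\ud y .
\]
Taking the argument of $g$ as the variable of integration shows that $\Gamma$ is smooth near $(1,1,0)$, with derivatives that are continuous in $g$ for the uniform norm. Hence $\kappa=\partial_z^2\Gamma(1,1,0)$ is the value of $(1-y^2)g''$ at $\psi$, as it is for smooth $g$. Let
\[
 Q=\tfrac12\{\Gamma(r,V,Z)+\Gamma(r,V,-Z)\}-\Gamma(r,V,0).
\]
Since $Z$ is symmetric given $V$, and $\Gamma(r,b,0)=H_\psi(b)$, inequality \eqref{eq:average} gives
\begin{equation}\label{eq:Q}
 EQ+E\{H_\psi(V)-H_\psi(1)\}\le0 .
\end{equation}
For each $\eps>0$ there is a $C_\eps$ such that, for all large $d$,
\[
 |Q-\kappa Z^2/2|\le\eps\{Z^2+(V-1)^2\}+C_\eps Z^4 .
\]
Indeed, Taylor's theorem gives this when $|V-1|$ and $|Z|$ are at most some $\delta>0$. Uniform continuity gives it when $|V-1|>\delta$ and $|Z|$ is at most some $\delta'\in(0,\delta)$. Boundedness gives it when $|Z|>\delta'$. Therefore $EQ/N_d\to\beta\kappa$. Divide \eqref{eq:Q} by $N_d$ and use the continuity of \eqref{eq:test}: the limit of the left side is the value of $Lg$ at $\psi$.
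\end{proof}

We turn to sufficiency. In the next two lemmas $\beta>0$, $F=F_\nu$, and $u$ is a minimiser of $F$ over $B$ with $r=\norm u<1$. Let $X$ have law $\nu$, and put
\[
 Y=\inner{u,X}\in[-r,r],\qquad\alpha=\lambda(\{1\})/2,\qquad a(y)=\beta(1-y^2)+\alpha y^2 .
\]
The operator $\beta\,\mathrm{Id}+(\alpha-\beta)u\otimes u$ is positive and invertible. Applying its square root to an orthonormal basis gives vectors $w_1,w_2,\ldots$ with dense span such that
\begin{equation}\label{eq:frame}
 \sum_{n=1}^\infty\inner{w_n,X}^2=a(Y).
\end{equation}
The first lemma is an analogue of Hopf's strong minimum principle. The usual radial barriers have infinite Laplacian on $\Hi$, so we argue by analyticity instead.

\begin{lemma}\label{lem:local}
If $ag''+\gamma yg'\le0$ on $(-1,1)$, then $F$ is constant on $B$.
\end{lemma}

\begin{proof}
Let $\chi$ be the scale function of this operator, given by $\chi(0)=0$ and $\chi'(y)=\exp\{-\int_0^y\gamma t/a(t)\ud t\}$. It is real analytic on $(-1,1)$ and satisfies $a\chi''+\gamma y\chi'=0$. The hypothesis says that $(g'/\chi')'\le0$, so $g'/\chi'$ is a non-increasing function $c$. Hence $g(z)-g(y)\le c(y)\{\chi(z)-\chi(y)\}$ for $y,z\in(-1,1)$, and
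\begin{equation}\label{eq:major}
 0\le F(v)-F(u)\le\Phi(v):=E[c(Y)\{\chi(\inner{v,X})-\chi(Y)\}],\qquad\norm v<1 .
\end{equation}
Here $c(Y)$ is bounded, and $\chi$ extends holomorphically near each compact subinterval of $(-1,1)$. So $t\mapsto\Phi(u+tw)$ is real analytic wherever $\norm{u+tw}<1$. It vanishes at $t=0$, where its $k$th derivative is
\[
 P_k(w)=E\{c(Y)\chi^{(k)}(Y)\inner{w,X}^k\}.
\]
We prove by induction that $P_k=0$ for all $k\ge1$. This gives $\Phi=0$, and the lemma follows from \eqref{eq:major} and continuity.

Suppose that $P_j=0$ for $1\le j<k$. Since $\Phi\ge0$, we have $P_k\ge0$, which settles odd $k$. Let $k=2m$. Differentiating the equation for $\chi$ gives
\begin{equation}\label{eq:ode}
 a\chi^{(k)}+p_ky\chi^{(k-1)}+q_k\chi^{(k-2)}=0
\end{equation}
for constants $p_k,q_k$, with $q_2=0$. Put $a_N=\sum_{n\le N}\inner{w_n,X}^2$, which increases to $a(Y)$. Polarising $P_{k-1}=0$ gives $E\{c(Y)\chi^{(k-1)}(Y)Ya_N^{m-1}\}=0$. If $k\ge4$, polarising $P_{k-2}=0$ gives $E\{c(Y)\chi^{(k-2)}(Y)a_N^{m-1}\}=0$. Letting $N\to\infty$ and using \eqref{eq:ode}, we find
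\[
 E\{c(Y)\chi^{(k)}(Y)a(Y)^m\}=0 .
\]
Let $Z_1,Z_2,\ldots$ be independent standard normal variables, and set $T_N=P_k(\sum_{n\le N}Z_nw_n)\ge0$. Then
\[
 ET_N=E(Z_1^k)\,E\{c(Y)\chi^{(k)}(Y)a_N^m\}\to0 .
\]
So, for fixed $j$, $E(T_N\mid Z_1,\ldots,Z_j)\to0$ in $L^1$. These conditional expectations are polynomials of degree at most $k$ in $j$ variables, so their coefficients tend to zero. But for every $N\ge j$ their homogeneous part of degree $k$ is $P_k(\sum_{n\le j}Z_nw_n)$. Thus $P_k$ vanishes on the span of the $w_n$, and hence everywhere.
\end{proof}

\begin{lemma}\label{lem:jumps}
If $Lg\le0$, then $F(bu)=F(u)$ for $\lambda$-almost every $b\in[-1,1)$.
\end{lemma}

\begin{proof}
For $g\in C^2$ this is quick: minimality and \eqref{eq:frame} give $E\{Yg'(Y)\}=0$ and $E\{a(Y)g''(Y)\}\ge0$, and it remains to take expectations in $Lg(Y)\le0$. For continuous $g$ we use second differences, and the work lies in dominating them.

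Fix $\rho\in(r,1)$ and $I=(-\rho,\rho)$. For $0<\eps\le1/4$ write $J_\eps=(1-\eps,1)$ and $\lambda_\eps=\lambda(J_\eps)$, which tends to $0$ with $\eps$. Then
\[
 Lg=ag''+\int_{J_\eps}D_bg\ud\lambda(b)-R_\eps,\qquad
 R_\eps(y)=\gamma_\eps yg'(y)-\int_{[-1,1-\eps]}\frac{g(by)-g(y)}{(1-b)^2}\ud\lambda(b),
\]
for a constant $\gamma_\eps$. Below, constants $C$ depend only on $g,L,\nu,u,\rho$, and constants $C_\eps$ may also depend on $\eps$.

\emph{Step 1: $g''$ is a finite signed measure on $I$.} By Taylor's formula and uniform approximation of $g$ by smooth functions, $\int_{J_\eps}D_bg\ud\lambda(b)=y^2(Tg)''$, where
\[
 Tg(y)=\int_{J_\eps}(1-b)^{-2}\int_b^1(c-b)c^{-2}g(cy)\ud c\ud\lambda(b).
\]
Thus $T$ is a mixture of dilations by factors in $[3/4,1]$, of total mass at most $\lambda_\eps$. Consider three Banach spaces on $\bar I$: the continuous functions, the Lipschitz functions, and the Lipschitz functions with derivative of bounded variation. For small $\eps$, the operator $\mathrm{Id}+(y^2/a)T$ is invertible on each of them by the Neumann series. So $g$ belongs to any of these spaces that contains $f=ag+y^2Tg$. Now
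\[
 f''=Lg+R_\eps+2a'g'+a''g+4y(Tg)'+2Tg .
\]
The non-positive distribution $Lg$ is a finite measure on $I$, and the other terms are derivatives of continuous functions on $\bar I$. Hence $f$ is Lipschitz, and so is $g$. All terms on the right are then finite measures, so $f'$, and hence $g'$, has bounded variation.

Let $g''=\mu=\mu_+-\mu_-$ be the Jordan decomposition on $I$, and let $g'$ denote the mean of the two one-sided derivatives. For $\delta>0$ put
\[
 M(y,\delta)=\delta^{-1}|y|\,\mu_-\{z\in I:|z-y|\le\delta|y|\},\qquad M_\eps(y)=\int_{J_\eps}M(y,1-b)\ud\lambda(b).
\]
Since $\int_IM(y,\delta)\ud y\le2\mu_-(I)$, the function $M_\eps$ is integrable. Taylor's formula gives $D_bg\ge-M(\cdot,1-b)$ almost everywhere for $b\in J_\eps$. Therefore
\begin{equation}\label{eq:measure}
 \mu\le a^{-1}(R_\eps+M_\eps)\ud y\quad\text{on }I .
\end{equation}
In particular $\mu_+$ has no atoms.

\emph{Step 2: second differences.} Let $|y|\le r$ and $0<h\le h_0=(\rho-r)/2$. With $\Lambda_h(z)=h^{-2}(h-|z|)_+$, write
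\[
 \Delta_h(y)=h^{-2}\{g(y+h)+g(y-h)-2g(y)\}=\Lambda_h*\mu(y),\qquad m_h(y)=\Lambda_h*\mu_-(y).
\]
We claim that, for $0<\delta\le1/4$,
\begin{equation}\label{eq:box}
 \{\Lambda_h*M(\cdot,\delta)\}(y)\le C\{1+m_h(y)+(\delta/\sigma)M(y,\sigma)\},\qquad\sigma=3\max(\delta,h/|y|),
\end{equation}
where the last term in braces is read as $0$ if $y=0$. The left side equals
\[
 \int_I\int_{\{t:\,|z-t|\le\delta|t|\}}\delta^{-1}|t|\,\Lambda_h(t-y)\ud t\ud\mu_-(z).
\]
Only $|t|\le\ell:=|y|+h<1$ and $|z-y|\le3\max(\delta|y|,h)$ contribute. If $h\le\delta|y|$, the inner integral is at most $2|y|/\delta$, and the whole is at most $6M(y,3\delta)$, as required. If $h>\delta|y|$, use $|t-z|\le\delta\ell$ and $\Lambda_h(t-y)\le\Lambda_h(z-y)+\delta\ell/h^2$ to obtain the bound
\[
 2m_h(y)+2\delta\ell^3h^{-2}\mu_-\{z\in I:|z-y|\le3h\}.
\]
The last term is at most $C$ if $h\ge|y|$, and at most $144(\delta/\sigma)M(y,\sigma)$ if $h<|y|$. This proves \eqref{eq:box}.

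Let $G_\eps(y,h)=\int_{J_\eps}(\delta/\sigma)M(y,\sigma)\ud\lambda(b)$, with $\delta=1-b$ and $\sigma$ as in \eqref{eq:box}. Convolving \eqref{eq:measure} with $\Lambda_h$ gives
\begin{equation}\label{eq:fine}
 \Delta_h\le\Lambda_h*(R_\eps/a)+C\lambda_\eps(1+m_h)+CG_\eps(\cdot,h).
\end{equation}
Inequality \eqref{eq:measure} also gives $\mu+\mu_-=\mu_+\le a^{-1}(|R_\eps|+M_\eps)\ud y$, and $R_\eps$ is bounded. Convolving this, and taking $\eps$ so small that $C\lambda_\eps\le1/2$, we get
\begin{equation}\label{eq:coarse}
 \Delta_h+m_h/2\le C_\eps+CG_\eps(\cdot,h).
\end{equation}

\emph{Step 3: an integrable bound.} Let $A(\sigma)=EM(Y,\sigma)\le\mu_-(I)/\sigma$. We show that $A$ is bounded. For $0<t\le h_0/2$, minimality of $u$ gives
\[
 E\{Y^2\Delta_{2t|Y|}(Y)\}=(2t)^{-2}\{F(u+2tu)+F(u-2tu)-2F(u)\}\ge0,
\]
where the event $Y=0$ contributes zero. Also $y^2m_{2t|y|}(y)\ge M(y,t)/4$. Multiply \eqref{eq:coarse} by $y^2$, set $y=Y$ and $h=2t|Y|$, and take expectations. Since $\sigma=3\max(\delta,2t)$ no longer depends on $Y$,
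\[
 A(t)/8\le C_\eps+C\lambda_\eps\sup_{\sigma\ge t}A(\sigma).
\]
Fix $\eps=\eps_0$ so small that $8C\lambda_{\eps_0}\le1/2$ here. The finite quantity $A^*(t)=\sup_{\sigma\ge t}A(\sigma)$ then satisfies $A^*(t)\le A^*(h_0/2)+8C_{\eps_0}+A^*(t)/2$. So $A$ is bounded.

If $2^{j-1}\delta\le\sigma\le2^j\delta$, then $(\delta/\sigma)M(y,\sigma)\le2^{2-j}M(y,2^j\delta)$. Hence, for all $\eps$ and $h$,
\[
 G_\eps(y,h)\le G_\eps^*(y):=\int_{J_\eps}\sum_{j\ge1}2^{2-j}M\{y,2^j(1-b)\}\ud\lambda(b),\qquad EG_\eps^*(Y)\le C\lambda_\eps .
\]
By \eqref{eq:coarse} with $\eps=\eps_0$, there is a function $N\ge0$, independent of $h$, such that
\begin{equation}\label{eq:dominate}
 \Delta_h+m_h/2\le N,\qquad EN(Y)<\infty .
\end{equation}

\emph{Step 4: passage to the limit.} Let $\Delta=\limsup_{h\to0}\Delta_h\le N$. For each $n$ and small $t>0$,
\[
 0\le t^{-2}\{F(u+tw_n)+F(u-tw_n)-2F(u)\}=E\{\inner{w_n,X}^2\Delta_{t|\inner{w_n,X}|}(Y)\},
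\]
where again terms with a zero factor are read as zero. By \eqref{eq:dominate} and Fatou's lemma, $E\{\inner{w_n,X}^2\Delta(Y)\}\ge0$. Sum over $n$, using \eqref{eq:frame} and monotone convergence for $N-\Delta$. This gives $E\{a(Y)\Delta(Y)\}\ge0$.

Next substitute $m_h\le2(N-\Delta_h)$ in \eqref{eq:fine} and let $h\to0$. Our convention for $g'$ makes $\Lambda_h*(R_\eps/a)$ converge to $R_\eps/a$ at every point of $[-r,r]$. Thus
\[
 (1+2C\lambda_\eps)\Delta\le R_\eps/a+C\lambda_\eps(1+2N)+CG_\eps^* .
\]
Multiplying by $a$ and taking expectations yields $ER_\eps(Y)\ge-C\lambda_\eps$.

Finally, the function $b\mapsto F(bu)$ has one-sided derivatives at its minimum $b=1$. The right derivative minus the left one is $E[|Y|\mu(\{Y\})]\le0$, so both vanish. Their mean is $E\{Yg'(Y)\}$, which is therefore zero. The bound on $ER_\eps(Y)$ now reads
\[
 \int_{[-1,1-\eps]}\frac{F(bu)-F(u)}{(1-b)^2}\ud\lambda(b)\le C\lambda_\eps .
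\]
The integrand is non-negative, and letting $\eps\to0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (ii) implies (i) and (iii), and each of these implies (iv) by Lemmas~\ref{lem:MP}--\ref{lem:b}. Assume (iv), fix $\nu$, and let $K$ be the set of minimisers of $F=F_\nu$ over $B\cap U$. It is non-empty and weakly compact. By \eqref{eq:relax}, we must show that it contains a unit vector. Suppose that it does not.

Then $K$ contains no pair $v,-v$, and in particular $0\notin K$. Indeed, write $v=te$ with $t\in[0,1]$ and $e\in U\cap\Sp$. By (a), $F(e)+F(-e)\le F(v)+F(-v)$, so $\pm v\in K$ would imply $e\in K$. Choosing $u\in K$ of least norm, we therefore have $0<\norm u<1$ and
\begin{equation}\label{eq:strict}
 F(bu)>F(u),\qquad-1\le b<1 .
\end{equation}

Suppose first that $\beta>0$. Lemma~\ref{lem:jumps} and \eqref{eq:strict} give $\lambda([-1,1))=0$. Lemma~\ref{lem:local} then shows that $F$ is constant, contradicting \eqref{eq:strict}.

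Now suppose that $\beta=0$. Direct calculation gives $Ly^2=c_2y^2$ and $Ly^4=c_4y^4$, where
\[
 c_2=2\gamma+\lambda([-1,1]),\qquad c_4=2c_2+\int(1+b)^2\ud\lambda(b).
\]
If $c_2=c_4=0$, then $\lambda=m\delta_{-1}$ and $\gamma=-m/2$ for some $m>0$. In that case $Lg=m\{g(-y)-g(y)\}/4\le0$, so $g$ is even, contradicting \eqref{eq:strict}. Hence $c_j\ne0$ for some $j\in\{2,4\}$.

Let $k_\eps$ be a smooth probability density with compact support in $(1-\eps,1)$, and put $g_\eps(y)=\int g(cy)k_\eps(c)\ud c$. For $y\ne0$ we have $g_\eps(by)=H_\psi(b)$ with $\psi(z)=|y|^{-1}k_\eps(z/y)\ge0$. By \eqref{eq:test}, $Lg_\eps(y)$ is then the value of $Lg$ at $\psi$, and is non-positive. The function $b\mapsto g_\eps(by)$ is constant if $y=0$, and each of its derivatives near $b=1$ is bounded uniformly in $y$. Consequently
\[
 f_\eps(t)=\int_\Sp g_\eps(t\inner{u,x}/\norm u)\ud\nu(x)-\eps c_jt^j
\]
is smooth for $0<|t|<1$, and satisfies $Lf_\eps(t)\le-\eps c_j^2t^j<0$ there. As $\eps\to0$, it converges uniformly on $[-1,1]$ to $t\mapsto F(tu/\norm u)$, which is not minimal at $-1$, $0$ or $1$. So for small $\eps$ it has a global minimum at some $t$ with $0<|t|<1$. At this point $f_\eps'(t)=0$ and $D_bf_\eps(t)\ge0$ for every $b\in[-1,1]$. Hence $Lf_\eps(t)\ge0$, a contradiction.
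\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:losses}]
Condition (a) says that $t\mapsto\phi(\pi/2-t)+\phi(\pi/2+t)$ is non-increasing on $[0,\pi/2]$. This holds for concave $\phi$. In that case $(1-y^2)^{1/2}g'(y)=-\phi'(\arccos y)$ is also non-increasing, so
\begin{equation}\label{eq:concave}
 (1-y^2)g''-yg'\le0,
\end{equation}
which is (b). If $\phi$ is convex, (a) gives $\phi(0)+\phi(\pi)\le2\phi(\pi/2)$, which forces $\phi$ to be affine. In the third case $g$ is constant on $[-1,0]$ and non-increasing on $[0,1]$, so (a) holds and $yg'\le0$. This covers $\min(\theta,c)^2$ for $c\le\pi/2$. For $c>\pi/2$ that loss is strictly convex near $\pi/2$, and (a) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
Suppose that $F_\nu$ is not constant on $\Sp$. By \eqref{eq:concave} and Lemma~\ref{lem:local}, every minimiser over $B$ has norm one. Its projection onto $U$ is also a minimiser, so it lies in $U$. Any minimising sequence in $\Sp$ has a subsequence converging weakly to a minimiser over $B$. The limit has norm one, so the convergence is in norm. Applying this to sequences of centres gives compactness.

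If $F_\nu$ is constant on $\Sp$, it is constant on $B$ by weak density. For strictly concave $\phi$ this is impossible: $g(y)+g(-y)<2g(0)$ when $y\ne0$, so $F_\nu(s)+F_\nu(-s)<2F_\nu(0)$ for $s$ in the support of $\nu$. For $\phi(\theta)=\theta$ we have $F_\nu(ts)=\pi/2-E\arcsin(t\inner{s,X})$, where $X$ has law $\nu$. All odd Taylor coefficients of $\arcsin$ are non-zero, so $F_\nu$ is constant if and only if all odd moments of $\inner{s,X}$ vanish for every $s\in\Sp$. As $X$ is bounded, this means that $X$ and $-X$ have the same characteristic functional, that is, the same law.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slln}]
The sets are non-empty by Corollary~\ref{cor:losses}. If $F_\nu$ is constant, then $\mathcal C=\Sp$ and there is nothing to prove. Otherwise, work on the event of probability one on which the empirical measures converge weakly to $\nu$ \citep{Varadarajan1958}. By \eqref{eq:uniform}, any choice of $s_n\in\mathcal C_n$ is a minimising sequence for $F_\nu$. By Theorem~\ref{thm:concave}, none of its subsequences can stay at a fixed positive distance from $\mathcal C$.
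\end{proof}

\end{document}
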